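# A Short Proof of the Glover–Klingman Theorems on Order-Constrained Spanning Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns minimum weight spanning trees, in a finite connected graph with real edge weights, that have a prescribed number of edges at one given node. Glover and Klingman characterized these trees by three exchange conditions, and showed that one cheapest exchange leads from an optimal tree to an optimal tree with one more, or one fewer, edge at the node. We prove both results at full strength from a single observation: the cost of that cheapest exchange is a Lagrange multiplier for the old tree and the new tree alike. The only combinatorial ingredient is the classical optimality test for ordinary minimum spanning trees, which we prove by counting components.

## 1. Introduction

The ordinary minimum spanning tree problem is solved by the greedy algorithm [3, 12], and it has an equally simple optimality test: a tree is minimum when no exchange of one edge for another makes it lighter. Motivated by telecommunications and by the traveling salesman problem, Glover and Klingman [8] studied what happens when the *order* (the number of incident tree edges) of one node is prescribed:

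P(K): *Among the spanning trees with exactly K edges at node 0, find one of least weight.*

Their main result has two parts. The "primal theorem" says that a tree of order K is optimal exactly when no single exchange that preserves the order is improving, and no two exchanges with opposite effects on the order have negative total cost. The "dual theorem" says that a cheapest exchange raising or lowering the order turns a solution of P(K) into a solution of P(K+1) or P(K−1). Their proofs rest on a theorem that pairs off the edges of two trees, a lemma on double exchanges, and an examination of the possible matchings of three entering edges with three leaving edges.

The simplest earlier proof of the dual theorem known to us is that of Gabow and Tarjan [5, Theorem 3.1], who work in a matroid with elements of two colors. They choose an optimal base of the next order that shares as many elements as possible with the given one, apply the symmetric exchange theorem [2], and separate cases by color. If symmetric exchange is granted and only the dual theorem is wanted, that argument is no longer than ours. However, both directions of the primal theorem then remain to be proved. Necessity amounts to the convexity of the optimal weight in K, which is derived in [9, Theorem 4.6] with a further exchange lemma from [5]. Sufficiency can be had from the pairing theorem, as in [8], or from the theory of weighted matroid intersection [1, 4].

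The purpose of this paper is to obtain the whole result from one argument with weaker tools. We use no symmetric exchange, no pairing of edges, no double exchanges, and no choice of a closest optimal tree. Instead we give a discount λ on each edge at node 0. An ordinary minimum tree stays minimum as the discount grows, until λ reaches the cost of its cheapest order-raising exchange. At that point the exchange is free, so the new tree is minimum as well and the step can be repeated. This yields the dual theorem. The conditions of the primal theorem turn out to say just that a suitable λ exists.

The ingredients are not new. Multipliers on the edges at a node were used by Held and Karp [11], and parametric treatments of the two-color problem are well known (see Gusfield [10]). The step just described is the ratio test of parametric linear programming [7]. Ravi and Goemans [14] pass by single exchanges between trees that are minimum for one multiplier. Closest in plan is the algorithm of Lendl, Peis and Timmermans [13] for a more general problem on pairs of bases. It also starts at an unconstrained optimum and changes a cardinality one unit at a time while adjusting a multiplier, but it relies on augmenting paths and a simultaneous exchange lemma from [4]. Our Lemma 3 is also known in substance: Gorski, Klamroth and Sudhoff [9] deduce a version of it *from* the dual theorem. What we contribute is the reverse arrangement, in which this lemma is proved first, from the ordinary optimality test alone, and both theorems are read off from it.

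Section 2 contains the complete proof. The concluding section notes that it also gives convexity and applies to matroids.

## 2. Notation and Results

The graph is finite and connected, and each edge e has a real weight w(e). Ties, negative weights and parallel edges are allowed. "Tree" means spanning tree, and a tree is identified with its set of edges. We write w(T) for the weight of a tree T and d(T) for its order at node 0.

For an edge f ∉ T, let T(f) be the path in T between the ends of f. A pair e ∈ T, f ∉ T is an *admissible exchange* for T if T − e + f is a tree, that is, if e ∈ T(f). All exchanges below are understood to be admissible. The *cost* of the exchange is w(f) − w(e). The exchange is *raising*, *neutral* or *lowering* according as it changes the order by +1, 0 or −1. Put

$$a(T)=\text{least cost of a raising exchange for }T,$$

$$b(T)=\text{least cost of a lowering exchange for }T,$$

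with the value +∞ when there is no exchange of the kind in question.

We begin with the classical test. The edge-by-edge comparison in its proof goes back to Gale [6].

**Lemma 1.** For any real edge weights c, a tree T has minimum c-weight among all trees if and only if no exchange for T reduces its c-weight.

*Proof:* The "only if" part is clear. For the "if" part, let S be any tree and t any real number. Let $S_t$ and $T_t$ be the forests, on the full node set, formed by the edges of S and of T with c-weight at most t. The ends of each $f\in S_t$ are connected in $T_t$: either f ∈ T, or by hypothesis every e ∈ T(f) has c(e) ≤ c(f) ≤ t. Thus $T_t$ has no more components than $S_t$, and so has at least as many edges. Taking t to be the weight of the i-th lightest edge of S, we see that the i-th lightest edge of T is no heavier. Summing over i gives c(T) ≤ c(S). ∎

For real λ, let $w_\lambda$ be obtained from w by subtracting λ from the weight of each edge at node 0, so that

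$$w_\lambda(T)=w(T)-\lambda\, d(T). \tag{A}$$

Call λ a *multiplier for T* if T has minimum $w_\lambda$-weight among all trees, of whatever order. An exchange of cost x changes $w_\lambda(T)$ by x − λ if it is raising, by x if it is neutral, and by x + λ if it is lowering. Hence, by Lemma 1, λ is a multiplier for T if and only if

$$\text{no neutral exchange for }T\text{ has negative cost, and }\ -b(T)\le\lambda\le a(T). \tag{B}$$

The next lemma is the central step.

**Lemma 2.** Suppose that T has a multiplier and that some tree S has greater (respectively, smaller) order than T. Then T has a raising (respectively, lowering) exchange, and every cheapest such exchange produces a tree that has a multiplier.

*Proof:* Since T has a multiplier, (B) shows that its multipliers are exactly the real numbers λ with −b(T) ≤ λ ≤ a(T). Let d(S) > d(T). By (A), $w_\lambda(S)<w_\lambda(T)$ for all large λ, so a(T) is finite. Thus a raising exchange exists, and λ = a(T) is a multiplier for T. A cheapest raising exchange changes $w_\lambda(T)$ by a(T) − λ = 0, so this λ is a multiplier for the new tree too.

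If d(S) < d(T), letting λ tend to −∞ shows in the same way that b(T) is finite. For the multiplier λ = −b(T), a cheapest lowering exchange changes $w_\lambda(T)$ by b(T) + λ = 0. ∎

**Lemma 3.** A tree T of order K is optimal for P(K) if and only if it has a multiplier.

*Proof:* On trees of order K, the weights w and $w_\lambda$ differ by the constant λK. This gives the "if" part.

Now let T be optimal for P(K). An ordinary minimum spanning tree has the multiplier 0. Starting from it, apply Lemma 2 repeatedly, each time moving the order one unit toward the order of T. We arrive at a tree S of order K with some multiplier λ. Since w(T) ≤ w(S), we have $w_\lambda(T)\le w_\lambda(S)$, so λ is a multiplier for T. ∎

We can now read off the results of [8], which we number as they are numbered there.

**Theorem 1** (Primal Approach). A tree T of order K is optimal for P(K) if and only if all of the following hold.

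(1) Every exchange for T in which neither edge meets node 0 has nonnegative cost.

(2) Every exchange for T in which both edges meet node 0 has nonnegative cost.

(3) For every raising exchange for T and every lowering exchange for T, the two costs have a nonnegative sum, whether or not the exchanges can be performed one after the other.

*Proof:* Conditions (1) and (2) say that no neutral exchange has negative cost. Condition (3) says that a(T) + b(T) ≥ 0, which holds exactly when some real λ satisfies −b(T) ≤ λ ≤ a(T). (This includes the cases in which a(T) or b(T) is +∞.) By (B), the three conditions together say that T has a multiplier. Apply Lemma 3. ∎

**Theorem 2** (Dual Approach, increasing order). Let T be optimal for P(K). If T has a raising exchange, then every cheapest one produces a tree that is optimal for P(K+1). If T has none, then no tree has order greater than K.

*Proof:* By Lemma 3, T has a multiplier. By Lemma 2, so does the tree produced by any cheapest raising exchange, and by Lemma 3 that tree is optimal for P(K+1). The last assertion is contained in Lemma 2. ∎

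**Corollary** (Dual Approach, decreasing order). Let T be optimal for P(K). If T has a lowering exchange, then every cheapest one produces a tree that is optimal for P(K−1). If T has none, then no tree has order less than K.

*Proof:* Use the lowering case of Lemma 2 in the preceding proof. ∎

## 3. Convexity and Matroid Extensions

By Theorem 2, the values of K for which P(K) is feasible are consecutive integers. Let F(K) be the optimal weight for such a K. If K−1 and K+1 are also feasible and T is optimal for P(K), then Theorem 2 and its corollary give

$$F(K+1)-F(K)=a(T),\qquad F(K)-F(K-1)=-b(T).$$

Condition (3) therefore says that F is convex, and (B) identifies the multipliers for T as the numbers between these two slopes.

The argument used no special property of the set of edges at node 0. It remains valid with d(T) = |T ∩ R| for any fixed set R of edges, reading "belongs to R" for "meets node 0".

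Moreover, the graph entered only through Lemma 1, and that lemma holds for the bases of any finite matroid. In its proof, take T(f) to be the unique circuit in T + f with f removed. The hypothesis then puts each element of the independent set $S_t$ in the span of $T_t$, so again $|S_t|\le|T_t|$. All the results of Section 2 thus hold for minimum weight bases with exactly K elements in R, which is the setting of [5].
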